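# The Bazaraa–Goode Algorithm Can Take More Steps Than the Polytope Has Faces

Claude

*Autonomous unpublished manuscript*

The algorithm of Bazaraa and Goode projects the negative gradient onto the cone defined by the constraints whose slack is at most a tolerance $c$. We count the iterations whose step is cut short by a constraint, for linear programs with $n$ variables, $l$ inequalities with unit normals, and a feasible region of diameter at most $D$. For each fixed $n\ge4$, with $l$ and $D/c$ above thresholds depending on $n$, the worst case is shown to be of exact order $l^{n-2}\min\{l,\sqrt{D/c}\}$. It thus reaches order $l^{n-1}$, whereas for $c=0$ the count is at most the number of faces, which is $O(l^{\lfloor n/2\rfloor})$. The same construction, using data with exponentially many digits, gives $3\cdot2^n-2$ iterations with $5n+26$ inequalities, $c=1/8$, and a feasible region inside a cube of side 26.

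## 1. Introduction

Bazaraa and Goode [4] proposed a feasible direction method for the problem

$$\mathrm P:\quad\text{minimize } f(x)\quad\text{subject to } Ax\le b,$$

where $A$ has $l$ rows $a_j^t$ and $n$ columns. Their method treats a constraint as binding whenever its slack is at most a fixed number $c>0$. Such tolerances go back to Zoutendijk [14], and they guard against the jamming exhibited by Wolfe [13]. It is proved in [4] that accumulation points satisfy the Kuhn–Tucker conditions of a nearby problem, but no iteration bound is given. If the rows have unit length, then every step that runs into a constraint is longer than $c$. One might therefore expect few such steps when $c$ is comparable with the diameter of the feasible region.

Worst cases are known for several related methods. One class moves from face to face of the feasible polytope and never returns to a face. By the upper bound theorem of McMullen [10], the number of faces is $O(l^{\lfloor n/2\rfloor})$ for fixed $n$. Simplex methods can attain this order; see Klee and Minty [8] and Amenta and Ziegler [2]. The class also contains steepest feasible descent on a linear program, which is the case $c=0$. For this method and its gravitational variants, see Chang and Murty [5], the exponential lower bound of Morin, Prabhu and Zhang [12], and the recent analysis of Langlois, Onwunta and Darbon [9]. The lower bound of Bach, Disser, Huiberts and Mosis [3] for active-set methods also comes from a path through distinct vertices.

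A second class is free of the face bound. Fukuda and Kaluzny [7] showed that the least-index criss-cross method can take $\Omega(l^n)$ pivots. That method, however, gives up both feasibility and monotonicity of the objective.

In this paper we show that a positive tolerance is enough to break the face bound, although the iterates remain feasible and the objective strictly decreases. For linear programs in each fixed dimension $n\ge4$, we determine the order of the worst case jointly in $l$ and in the ratio of the diameter to $c$. In particular, no bound in terms of $n$ and that ratio alone can be added to the convergence theorem of [4]. We know of no earlier sharp bound of this kind for the algorithm.

Some of our devices are borrowed. Adding variables so that a path is repeated is the scheme of [2, 8]. Widely separated scales were used against interior point methods by Allamigeon, Benchimol, Gaubert and Joswig [1]. Measuring total curvature by sign changes is classical [11], and was applied to the central path in [6].

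Section 2 recalls the algorithm and states the main result. Section 3 proves the upper bound. Section 4 shows how one extra variable repeats a suitable closed path any number of times. Section 5 constructs such a path in three variables, deduces the lower bound, and extends the examples to nonlinear objectives.

## 2. Statement of the Algorithm and the Main Result

Throughout, $\|a_j\|=1$, and redundant inequalities are allowed. Put

$$I(x)=\{j:b_j-a_j^tx\le c\},\qquad K(x)=\{w:a_j^tw\le0\text{ for }j\in I(x)\}.$$

The constraints in $I(x)$ are called *$c$-binding*. Let $\Pi_K$ denote Euclidean projection onto $K$. Given positive parameters $c,z,\delta_0,\varepsilon$ and a feasible $x_0$, iteration $i$ of the algorithm of [4] is as follows.

*Step 1.* Compute $w_i=z^{-1}\Pi_{K(x_i)}(-\nabla f(x_i))$, and stop if it is zero.

*Step 2.* Take the largest $\beta_i\le1$ for which $x_i+\beta_iw_i$ is feasible, and put $d_i=\beta_iw_i$.

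*Step 3.* Put $F_i=f(x_i+\varepsilon d_i)+f(x_i-\varepsilon d_i)-2f(x_i)$. If $F_i\ge\varepsilon^2\delta_i\|d_i\|^2$, put $\lambda_i=-\varepsilon^2\nabla f(x_i)^td_i/F_i$ and $\delta_{i+1}=\delta_i$. If not, put $\lambda_i=1$ and $\delta_{i+1}=\delta_i/2$.

*Step 4.* Starting from $\alpha=\min\{1,\lambda_i\}$, halve $\alpha$ until $f(x_i+\alpha d_i)-f(x_i)\le\frac13\alpha\nabla f(x_i)^td_i$. Put $x_{i+1}=x_i+\alpha d_i$.

Three remarks will be used below.

1. If $f$ is linear, then $F_i=0$ and $x_{i+1}=x_i+\beta_iw_i$.

2. Call iteration $i$ *blocked* if $\beta_i<1$. The other iterations can be made arbitrarily numerous by scaling $f$ down, even when $n=1$, so only blocked iterations are counted. For a given linear program with a bounded feasible region, all iterations are blocked once $z$ is small enough.

3. Let $K=\{w:a_j^tw\le0,\ j\in I\}$. A vector $v\in K$ equals $\Pi_K(h)$ if and only if, for some $S\subset I$,

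$$h=v+\sum_{j\in S}u_ja_j,\qquad u_j\ge0\ \text{ and }\ a_j^tv=0\ \text{ for }j\in S.\tag{2.1}$$

The vectors $a_j$, $j\in S$, may be chosen linearly independent. If $v\ne0$, then $v/\|v\|$ is the unique maximizer of $h^tw$ over $w\in K$, $\|w\|\le1$, and the maximum is $\|v\|$.

**Definition 2.1.** $N(n,l,R)$ is the largest number of blocked iterations on a problem in $n$ variables with a linear objective, at most $l$ inequalities, and a feasible region of diameter at most $Rc$. The parameters and the feasible starting point are arbitrary.

**Theorem 2.1.** *For each $n\ge4$ there are constants $C_n,C_n'>0$ such that, whenever $l\ge6n+10$ and $R\ge208\sqrt n$,*

$$C_n\,l^{n-2}\min\{l,\sqrt R\}\ \le\ N(n,l,R)\ \le\ C_n'\,l^{n-2}\min\{l,\sqrt R\}.$$

Thus the face bound is exceeded for every $n\ge4$ when $l$ and $R$ are large. For $n\ge5$ it is exceeded even when $R$ stays fixed as $l$ grows.

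## 3. An Upper Bound on the Number of Blocked Iterations

The upper bound is Theorem 3.1. It rests on two lemmas: each blocked iteration turns the direction, and the direction cannot cross a fixed hyperplane too often.

In this section $n\ge2$, $f(x)=-h^tx$, and the feasible region has diameter at most $D$. Write

$$v_i=zw_i,\qquad\Delta_i=x_{i+1}-x_i,\qquad M_k=\sum_{j=0}^k\binom lj.$$

When $v_{i+1}\ne0$, let $\theta_i$ be the angle between $v_i$ and $v_{i+1}$. Let $S_i\subset I(x_i)$ index linearly independent vectors satisfying (2.1) for $v_i$, and put $K_i=\{w:a_j^tw\le0,\ j\in S_i\}$. Then $v_i=\Pi_{K_i}(h)$. Also, $v_i$ is the projection of $h$ onto the subspace $\{w:a_j^tw=0,\ j\in S_i\}$. Hence $S_i$ determines $v_i$, and $|S_i|\le n-1$ if $v_i\ne0$.

**Lemma 3.1.** *We have $v_{i+1}\in K_i$ and*

$$\|v_{i+1}\|^2\le v_i^tv_{i+1}.\tag{3.1}$$

*If iteration $i$ is blocked, then $\|v_{i+1}\|<\|v_i\|$. If in addition $v_{i+1}\ne0$, then $\theta_i\|\Delta_i\|>c$.*

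*Proof.* The step leaves the slacks indexed by $S_i$ unchanged. Thus $S_i\subset I(x_{i+1})$ and $v_{i+1}\in K_i$. By (2.1), $\|v_{i+1}\|^2=h^tv_{i+1}\le v_i^tv_{i+1}$.

A blocked step ends on a constraint $j$ with $a_j^tv_i>0$. Then $j\notin I(x_i)$, so $a_j^t\Delta_i>c$. Also $j\in I(x_{i+1})$, so $a_j^tv_{i+1}\le0$. Hence $v_{i+1}\ne v_i$, and (3.1) gives the strict decrease. If $v_{i+1}\neq0$, then

$$\frac c{\|\Delta_i\|}<a_j^t\left(\frac{v_i}{\|v_i\|}-\frac{v_{i+1}}{\|v_{i+1}\|}\right)\le\theta_i.\qquad\square$$

**Lemma 3.2.** *Let $e$ be a unit vector orthogonal to no nonzero $v_i$. Then $(e^tv_i)(e^tv_{i+1})<0$ for at most $M_{n-2}$ indices $i$.*

*Proof.* For such an index, let $p_i$ be the projection of $h$ onto $K_i\cap e^\perp$. Since $v_i\notin e^\perp$, Remark 3 gives $\|p_i\|<\|v_i\|$.

The segment joining $v_i/\|v_i\|$ and $v_{i+1}/\|v_{i+1}\|$ lies in $K_i$. It meets $e^\perp$ at a point $u$ with $\|u\|\le1$ and $h^tu\ge\|v_{i+1}\|$. Therefore

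$$0<\|v_{i+1}\|\le\|p_i\|<\|v_i\|.$$

The norms $\|v_i\|$ are nonincreasing by (3.1), so the vectors $p_i$ are distinct.

Each $p_i$ is the projection of $h$ onto the subspace of $e^\perp$ cut out by the constraints of $K_i$ that are active at $p_i$. This subspace is nonzero, so at most $n-2$ of the equations $a_j^tw=0$ suffice to define it within $e^\perp$. There are at most $M_{n-2}$ such subspaces. $\square$

**Theorem 3.1.** *The number of blocked iterations is at most*

$$\min\left\{M_{n-1},\ 1+(M_{n-2}+1)\sqrt{\pi nD/c}\right\}.$$

*Proof.* By Lemma 3.1, different blocked iterations have different $\|v_i\|$, and hence different $S_i$. This gives the first bound.

A uniformly random unit vector $e$ satisfies $(e^tv_i)(e^tv_{i+1})<0$ with probability $\theta_i/\pi$. Taking expectations in Lemma 3.2 gives $\sum\theta_i\le\pi M_{n-2}$.

For $e$ as in that lemma, the sequence $e^tx_i$ consists of at most $M_{n-2}+1$ monotone stretches, each of variation at most $D$. Summing over an orthonormal basis of such vectors gives $\sum\|\Delta_i\|\le n(M_{n-2}+1)D$.

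By the Cauchy–Schwarz inequality,

$$\sum\sqrt{\theta_i\|\Delta_i\|}\le(M_{n-2}+1)\sqrt{\pi nD}.$$

Every blocked iteration, except possibly the last, contributes more than $\sqrt c$ to the left side. $\square$

The strict decrease in Lemma 3.1 also holds for $c=0$. In that case $v_i$ depends only on the smallest face containing $x_i$, which proves the face bound quoted in Section 1.

## 4. Tours and Their Lifting

This section shows that a certain kind of closed path can be traversed $r$ times at the cost of one variable and $O(r)$ constraints. We first need some terminology.

For a nonconstant affine function $G$, the *gate* $G$ is the constraint

$$G(x)/\|\nabla G\|+c\ge0.$$

Its outward unit normal is $-\nabla G/\|\nabla G\|$, and it is $c$-binding exactly where $G\le0$. A step from $x$ to $x'$ *respects* the gate if

$$G(x)>0\quad\text{or}\quad G(x')\ge G(x).$$

This is precisely the condition that the gate imposes for $x'-x$ to lie in $K(x)$. Note that a step starting where $G>0$ may end where $G<0$. The construction depends on this freedom.

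Let $x$ and $x+\Delta$ be feasible, and let $x+t\Delta$ be infeasible for all $t>1$. An affine function $\varphi$ *drives* this step if

$$\Pi_{K(x)}(-\nabla\varphi)=\kappa\Delta\quad\text{for some }\kappa>0.$$

In that case $\varphi$ drops by $\kappa\|\Delta\|^2>0$ along the step.

**Definition 4.1.** Let $x_0,\dots,x_N=x_0$ be feasible points, with $N\ge3$, and let $\varphi_k$ drive step $k$, from $x_k$ to $x_{k+1}$. Divide the steps into three *blocks*,

$$\{0,\dots,N-3\},\qquad\{N-2\},\qquad\{N-1\}.$$

Put $\sigma_k=\varphi_k(x_k)-\varphi_k(x_{k+1})$, and let $U_k$ be the sum of $\sigma_j$ over the indices $j\ge k$ in the block of $k$. These data form a *tour* if the following conditions hold.

(T1) For all $j,k$, either $\varphi_j(x_k)<0$ or $\varphi_j(x_k)-\varphi_j(x_{k+1})>0$.

(T2) For $j,k$ in the same block, either $\varphi_j(x_k)<0$ or $\varphi_j(x_k)-\varphi_j(x_{k+1})\ge\sigma_k$.

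(T3) For all $k$, $\varphi_k(x_k)\ge U_k$.

The *width* of the tour is the number of distinct functions in its first block.

For a block consisting of one step $k$, condition (T2) is automatic and (T3) says that $\varphi_k(x_{k+1})\ge0$.

**Lemma 4.1.** *Let $c<\frac12$, and let $r\ge1$ be an integer. Suppose that a system with a bounded feasible region has a tour of $N$ steps and width $p$. By adding one variable $\tau$ and $(p+2)r-1$ constraints, one obtains a system with a tour of $rN$ steps whose entire first block is driven by the function $\tau$. On the new feasible region, $|\tau|\le1$.*

*Proof.* Repeat the given tour $r$ times, extending $x_k,\varphi_k,\sigma_k,U_k$ periodically, and put $L=rN$. Number the resulting blocks $1,\dots,3r$, and let $B(k)$ be the block of step $k$. Let $\rho>0$ be small. Constants in $O(\cdot)$ may depend on everything except $\rho$.

The new points are $y_k=(x_k,\tau_k)$, where

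$$\tau_k=\sum_{j=k}^{L-3}\rho^{B(j)}\sigma_j\quad(0\le k\le L-2),\qquad\tau_{L-1}=-\rho^{3r-1},\qquad\tau_L=\tau_0.$$

For each $B\le3r-2$, let $\bar\tau_B$ be the value of $\tau$ at the end of block $B$. For each distinct function $\varphi$ of that block, add the gate

$$G_{B,\varphi}(x,\tau)=\tau-\bar\tau_B-\rho^B\varphi(x).$$

Add also the constraint $\tau\le1$. This makes $(p+2)r-1$ new constraints.

For small $\rho$, every $y_k$ is feasible, and $\tau\le1$ is not $c$-binding there. Any one of the gates forces $\tau\ge-c-O(\rho)\ge-1$ on the feasible region. The old constraints have the same slacks as before, so they allow each step and prevent its prolongation.

We next check that step $k$ respects $G=G_{B,\varphi}$.

If $B(k)<B$, then $\tau_k-\bar\tau_B\ge\rho^{B-1}\sigma_k$, so $G(y_k)>0$.

If $B(k)=B$, then

$$\begin{aligned}G(y_k)&=\rho^B\,[U_k-\varphi(x_k)],\\ G(y_{k+1})-G(y_k)&=\rho^B\,[\varphi(x_k)-\varphi(x_{k+1})-\sigma_k].\end{aligned}\tag{4.1}$$

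By (T2), the first quantity is positive or the second is nonnegative.

If $B(k)>B$, then

$$\begin{aligned}G(y_k)&=-\rho^B\varphi(x_k)+O(\rho^{B+1}),\\ G(y_{k+1})-G(y_k)&\ge\rho^B\,[\varphi(x_k)-\varphi(x_{k+1})]-O(\rho^{B+1}).\end{aligned}$$

This includes the last step, on which $\tau$ increases. By (T1), one of the two quantities is positive for small $\rho$. Hence $y_{k+1}-y_k\in K(y_k)$ for every $k$.

We now identify the driving functions. Put $\Delta_k=x_{k+1}-x_k$. By (2.1),

$$-\nabla\varphi_k=\kappa_k\Delta_k+\nu_k,$$

where $\kappa_k>0$ and $\nu_k$ is a nonnegative combination of old $c$-binding normals orthogonal to $\Delta_k$.

Let $k\le L-3$ and $B=B(k)$. By (T3) and (4.1), the gate $G=G_{B,\varphi_k}$ is $c$-binding at $y_k$ and constant along the step. Since $y_{k+1}-y_k=(\Delta_k,-\rho^B\sigma_k)$, we have

$$(1+\rho^{2B}\kappa_k\sigma_k)\,(0,-1)=\rho^B\kappa_k(y_{k+1}-y_k)+\rho^B(\nu_k,0)-\nabla G.$$

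By (2.1), the function $\tau$ drives step $k$.

For $k=L-2$ and $k=L-1$, put

$$\tilde\varphi_k(x,\tau)=\varphi_k(x)-\kappa_k(\tau_{k+1}-\tau_k)(\tau-\tau_{k+1}).$$

Then $-\nabla\tilde\varphi_k=\kappa_k(y_{k+1}-y_k)+(\nu_k,0)$, so $\tilde\varphi_k$ drives step $k$.

It remains to verify Definition 4.1 for the new path, whose blocks are $\{0,\dots,L-3\}$, $\{L-2\}$ and $\{L-1\}$. The function $\tau$ decreases on every step but the last, and it is negative at the start of the last. It therefore satisfies (T1). In the first block, (T2) is immediate and (T3) follows from $\tau_{L-2}=0$.

At the points of the tour, $\tilde\varphi_k$ differs from $\varphi_k$ by $O(\rho^2)$, so it inherits the strict inequalities of (T1). Finally, $\tilde\varphi_k(y_{k+1})=\varphi_k(x_{k+1})\ge0$, which is (T3) for the last two blocks. $\square$

## 5. Attainment of the Upper Bound

The examples are given in Theorem 5.1. They are obtained by lifting a tour in three variables that has order $rs$ steps but only order $r+s$ constraints. This tour goes $r$ times around a fixed polygon lying in the three coordinate planes, approaching those planes more closely each time.

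**Lemma 5.1.** *Let $r\ge1$ and $s\ge2$ be integers, and let $c=1/(2s^2)$. There is a system of $6s+12r+1$ inequalities, with feasible region in $[-14,12]^3$, that has a tour of $3r(s+2)$ steps and width 3.*

*Proof.* Let $\rho>0$ be small, and put $t_k=\rho^{k+1}$. All limits below are taken as $\rho\to0$ with $r$ and $s$ fixed. Put

$$Q_i=\left(5-\frac{5i}s,\ 12-\frac{i^2}{s^2}\right),\qquad0\le i\le s.$$

*The points.* The path has $3r$ *sectors*, numbered $q=0,\dots,3r-1$. In sector $q$ we use the *frame* $(\xi,\eta,\zeta)$ formed by the coordinates numbered $q,q+1,q+2$ modulo 3. In that frame, with $k=4q$, define

$$\begin{aligned}Y_k&=(t_k,\ 11+\tfrac25t_k,\ t'),\\ Y_{k+1}&=(t_{k+1},\ 10-t_{k+1}+t',\ -t'),\\ Y_{k+2}&=(t_{k+2},\ Q_0),\\ Y_{k+3}&=(t_{k+3},\ Q_{s-1}),\\ Y_{k+4}&=(t_{k+4},\ t'',\ 11+\tfrac25t'').\end{aligned}$$

Here $t'=t_k$, except that $t'=t_{12r}$ when $q=0$. Likewise $t''=t_{k+4}$, except that $t''=t_0$ when $q=3r-1$. The definitions in consecutive sectors agree, and $Y_{12r}=Y_0$.

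For $0\le k<12r$, *stage* $k$ leads from $Y_k$ to $Y_{k+1}$. Stage $4q+2$ consists of $s-1$ steps, in which $(\eta,\zeta)$ runs through $Q_0,\dots,Q_{s-1}$ and $\xi$ falls by equal amounts. Every other stage is a single step. The tour starts at $Y_1$, runs through stages $1,\dots,12r-1$, and ends with stage 0. It has $3r(s+2)$ steps. To each step we assign the function $\xi$ of its sector.

*Conditions* (T1)–(T3). Within a sector, all three coordinates decrease on every step, with one exception: $\zeta$ increases in stage $4q+1$, where it starts negative. This is (T1).

The drop in $\xi$ on a step is $O(\rho)$. The drops in $\eta$ and $\zeta$ have positive limits, apart from the exception just noted and the drop $2t'$ of $\zeta$ in stage $4q$. If stage $4q$ is in the first block, then $q>0$ and $2t'=2t_{4q}$ exceeds the drop in $\xi$. This is (T2).

In the first block, the value of the assigned function at the end of one step equals the value of the next assigned function at the start of the next step. The drops therefore telescope, and (T3) holds with margin $t_{12r-1}$. On the last two steps the assigned functions end at $t_{12r}>0$ and $t_1>0$, so (T3) holds there too.

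It remains to choose constraints under which the assigned functions drive their steps.

*The walls.* Impose $\xi+\eta+\zeta\ge10$. In each of the three frames, impose also

$$W_{jk}=11+\Big(1-\frac js\Big)\Big(1-\frac ks\Big)+\frac{j+k}{5s}\,\eta-\zeta\ \ge\ 0$$

for $k=j$ with $0\le j\le s$, and for $k=j+1$ with $0\le j\le s-2$. After normalization, call these $6s+1$ constraints *walls*. Since $W_{00}=12-\zeta$, they confine each coordinate to $[-14,12]$.

The limit of each tour point is, in a suitable frame, either $(0,10,0)$ or some $(0,Q_i)$. In any frame, therefore, its pair $(\eta,\zeta)$ either equals some $Q_i$ or satisfies $\eta\ge0$ and $\zeta\le10$. In the second case $W_{jk}\ge1$. In the first case

$$W_{jk}=(i-j)(i-k)/s^2,$$

which is zero or at least $1/s^2$. The sum of the coordinates is 10 at $(0,10,0)$ and at least 11 at $(0,Q_i)$.

Before normalization, every wall has a gradient of norm less than 2. Each limiting slack is thus zero or greater than $c$. Whenever it is zero, the definition of the points makes the actual slack exactly zero.

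For small $\rho$, it follows that all tour points satisfy the walls, and that a wall is $c$-binding at a tour point only when its slack there is zero. The walls consequently allow every step. They also prevent its prolongation. Indeed, stage $4q$ ends on the wall $\xi+\eta+\zeta\ge10$, and a step whose endpoint tends to $(0,Q_i)$ ends on $W_{ii}$. In each case that wall has positive slack at the start of the step.

*The gates.* We add one gate for each of the $12r$ stages. Let stage $k$ belong to sector $q$. Work in the frame of that sector, and put $e=(1,0,0)$. Let $g_k=(0,-1,0)$ if $k=4q+2$, and let $g_k=Y_{k+1}-Y_k$ otherwise. Define

$$G_k(x)=(e+\mu_kg_k)^t(x-Y_{k+1}),\qquad\mu_k=\frac{t_k-t_{k+1}}{g_k^t(Y_{k+1}-Y_k)}.$$

Then $G_k$ vanishes throughout stage $k$, and $\mu_k/t_k$ has a finite positive limit. At tour points,

$$G_k=\xi+O(t_k).\tag{5.1}$$

Since $\xi\ge-\rho$ at these points, all of them satisfy the gate constraint for small $\rho$.

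We show that every step respects $G_k$. If the starting value of $\xi$ has a positive limit, then $G_k>0$ at the start, by (5.1). If $\xi$ jumps from a negative value to 12, then $G_k$ increases.

Every remaining step belongs to a stage $m$ with

$$4p\le m\le4p+4,\qquad p\equiv q\pmod3,\qquad 0\le p<3r,$$

where stage $12r$ is another name for stage 0. Call stage $4p+4$ an *exit*. On each of these remaining steps, $\xi$ starts at $t_m/s$ or more, and $|\xi|\le t_m$ at both ends.

If $m<k$, then $G_k>0$ at the start, by (5.1). If $m=k$, then $G_k$ is constant. Suppose that $m>k$, and denote limits by bars. Since $t_m/\mu_k\to0$ and $t_{k+1}/\mu_k\to0$, at both ends of the step we have

$$G_k(x)/\mu_k\to\bar g_k^{\,t}(\bar x-\bar Y_{k+1}).\tag{5.2}$$

The limiting steps of a sector lie in its $(\eta,\zeta)$-plane. In order, they are

$$(-1,0),\qquad(-5,12),\qquad\Big(-\frac5s,\,-\frac{2i+1}{s^2}\Big)\quad(0\le i\le s-1).\tag{5.3}$$

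Any two of these vectors have a positive inner product, because $25s>12(2i+1)$. The vector $\bar g_k$ is one of them. By (5.2), $G_k$ therefore increases along the step if the step is not an exit.

An exit starts, in the limit, at $Q_s$ and moves by $(0,-1)$. If $k=4q+3$, then $\bar g_k$ has a positive inner product with $(0,-1)$, so $G_k$ increases. Otherwise $Q_s-\bar Y_{k+1}$ is a nonempty sum of vectors from (5.3), so $G_k>0$ at the start. Thus every step respects every gate and lies in the cone $K$ of its starting point.

*The projections.* If $k\ne4q+2$, the step of stage $k$ is $g_k$, and

$$-e=\mu_kg_k-\nabla G_k.$$

By (2.1), $\xi$ drives this step.

Let $k=4q+2$, and consider the step from $Q_i$ to $Q_{i+1}$, where $i\le s-2$. It is a positive multiple of $-(\mu_k,1,\omega)$, with $\omega=(2i+1)/(5s)$. Both $G_k$ and $W_{i,i+1}$ vanish along it, and their gradients are $(1,-\mu_k,0)$ and $(0,\omega,-1)$. With $\kappa=\mu_k/(1+\mu_k^2+\omega^2)$, we have

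$$-e=-\kappa(\mu_k,1,\omega)-(1-\kappa\mu_k)\nabla G_k-\kappa\omega\,\nabla W_{i,i+1}.$$

The multipliers $1-\kappa\mu_k$ and $\kappa\omega$ are positive, so $\xi$ drives this step as well. $\square$

**Theorem 5.1.** *Let $n\ge4$, $r\ge1$ and $s\ge2$ be integers, and let $c=1/(2s^2)$. There are a system of*

$$6s+(3n+5)r-n+4$$

*inequalities with unit normals, whose feasible region lies in $[-14,12]^n$, and a feasible point $x_0$ with the following property. Let $\tau$ be the last coordinate, and let $z,\delta_0,\varepsilon>0$ be arbitrary. For all sufficiently large $\gamma$, the algorithm applied to $f=\gamma\tau$ from $x_0$ begins with*

$$N_0=3(s+2)r^{n-2}-2$$

*blocked iterations.*

*Proof.* Start from Lemma 5.1 and apply Lemma 4.1 a total of $n-3$ times, choosing a new $\rho$ each time. The first application adds $5r-1$ constraints, and each later one adds $3r-1$. This gives the stated number of inequalities and a tour of $N_0+2$ steps, of which the first $N_0$ are driven by $\tau$.

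At the tour point $x_k$ with $k<N_0$, Step 1 gives $w_k=(\gamma\kappa_k/z)(x_{k+1}-x_k)$, where $\kappa_k>0$ does not depend on $\gamma$. The step cannot be prolonged beyond $x_{k+1}$. Hence $\beta_k=z/(\gamma\kappa_k)<1$ for large $\gamma$, and the next iterate is $x_{k+1}$. $\square$

*Proof of Theorem* 2.1. The upper bound follows from Theorem 3.1 and $M_k\le(k+1)l^k$. For the lower bound, apply Theorem 5.1 with

$$r=\left\lfloor\frac l{6n+10}\right\rfloor\ge1,\qquad s=\left\lfloor\min\left\{\frac l{12},\ \Big(\frac R{52\sqrt n}\Big)^{1/2}\right\}\right\rfloor\ge2.$$

The system has at most $l$ inequalities. Its feasible region has diameter at most $26\sqrt n=52\sqrt n\,s^2c\le Rc$. Finally, $N_0\ge3sr^{n-2}$, which has the required order. $\square$

Taking $r=s=2$ in Theorem 5.1 gives $3\cdot2^n-2$ blocked iterations with $5n+26$ inequalities and $c=1/8$.

Our last theorem shows that the examples depend neither on linearity nor on a slack being exactly equal to the tolerance.

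**Theorem 5.2.** *For the system of Theorem 5.1 there is a number $c_1>c$ with the following property. Fix a tolerance in $(c,c_1)$, positive parameters $z,\delta_0,\varepsilon$, and a twice continuously differentiable function $f_0$ on $R^n$. If $\gamma$ is large enough and the feasible starting point is close enough to $x_0$, then the first $N_0$ iterations for $f=\gamma\tau+f_0$ are blocked and have $\lambda_i\ge1$.*

*Proof.* Let $c_1$ be the smallest slack exceeding $c$ that occurs at a tour point. With the new tolerance, every feasible $x$ near $x_k$ has the original index set $I(x_k)$.

Fix $k<N_0$, and perform one iteration from $x$, letting $x\to x_k$ and $\gamma\to\infty$. Projection onto a fixed cone is continuous, so $zw/\gamma\to\kappa_k(x_{k+1}-x_k)$. Only constraints outside $I(x_k)$ can limit the step, and their slacks are bounded away from zero. Hence $\beta\to0$ and $d\to x_{k+1}-x_k$.

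It follows that $-\nabla f(x)^td\to\infty$. On the other hand, the second difference in Step 3 and the remainder $f(x+d)-f(x)-\nabla f(x)^td$ involve only $f_0$, so they stay bounded. Eventually, then, $\lambda\ge1$ in either branch of Step 3, and Step 4 accepts $\alpha=1$. The next iterate thus tends to $x_{k+1}$. Induction over the finitely many steps completes the proof. $\square$

We close with three remarks on the scope of these results.

1. Theorem 4.3 of [4] gives second order conditions under which $\lambda_i<1$ from some iteration on. Take $f_0=\frac12\|x\|^2$ in Theorem 5.2. The Hessian is then the identity, yet for any given $z$ the first occurrence of $\lambda_i<1$ can be delayed by order $l^{n-1}$ iterations.

2. Increasing $\gamma$ makes $\|w_i\|$ and the decrease in $f$ as large as desired on each of the first $N_0$ iterations. The examples therefore also apply to variants that reduce $c$ only when one of these quantities falls below a preassigned absolute threshold.

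3. The lower bounds concern $n$, $l$ and $D/c$, and not the bit length of the input. For a linear objective, Lemma 3.1 shows that each blocked iteration with $v_{i+1}\ne0$ multiplies $\|v_i\|$ by at most $\cos(c/D)$. When $r=s=2$, these norms therefore span a doubly exponential range, and rational data must have exponentially many digits. The construction also needs four variables, and we have not determined whether Theorem 3.1 is sharp for $n=3$.
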